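\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\mathbb{E}_s}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Deterministic Equivalent for Limited-PAPR Precoding over Incoherent Massive MIMO Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper analyzes the regularized least squares precoder under symmetric convex per-antenna constraints, such as a bound on the peak of the continuous-time OFDM waveform, without assuming a fading distribution. Suppose that the channel has bounded norm and satisfies a fourth-moment incoherence condition, and that the symbols are i.i.d.\ and symmetric. We show that the nonlinear precoder is then asymptotically equivalent to regularized zero-forcing with an antenna-dependent regularization, driven by an extra noise that is independent across antennas. The regularization and the noise solve an explicit fixed-point system. The equivalence holds given the channel, on average over antennas and users, and its error bound does not involve the number of subcarriers. It yields the per-antenna power, the signal-to-noise and distortion ratio, and the bit error probability. We apply it to line-of-sight linear arrays with randomly placed, angularly separated users, and to Rayleigh OFDM channels with any delay profile and subexponentially many subcarriers. For the latter we find the least distortion of any peak-limited precoder. As the load $\delta$ tends to one, the peak power needed for vanishing distortion is $(1+o(1))\log\frac{1}{1-\delta}$ times the average power of zero-forcing, uniformly in the number of subcarriers.
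\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{base} station with more antennas than users can spend the surplus on lowering the peak-to-average power ratio (PAPR) of its signals. Studer and Larsson \cite{SL} proposed to do so in MIMO-OFDM by solving a convex program. The related regularized least squares (RLS) precoders were studied with the replica method in \cite{SBM,GLSE}. Ma \emph{et al.} \cite{Ma} gave a rigorous analysis of the box-constrained RLS precoder, based on the Convex Gaussian Min-max Theorem (CGMT) \cite{TOH}.

That analysis concerns one symbol vector sent through a Gaussian matrix. A physical link differs in three ways. The PAPR is measured over many symbols while the channel stays fixed. The channel need not be Rayleigh. Finally, the amplifier sees a continuous-time waveform, whose peak couples all subcarriers. For linear precoders such as regularized zero-forcing (RZF), general channels are handled by deterministic equivalents \cite{Wagner}. This paper reduces limited-PAPR precoding to that linear theory.

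\subsection{Contributions and related works}
\noindent{\bf An equivalent linear precoder.} We associate with the RLS precoder an RZF precoder with additive noise, in which every antenna has its own regularization and noise covariance. Theorem~\ref{th:main} shows that the two have asymptotically the same second-order statistics and the same per-user laws, and it identifies the law of the signal at each antenna. Apart from a norm bound, the channel has to satisfy one condition: certain matrices of the linear model must have small off-diagonal blocks in a fourth-moment sense. The channel may be deterministic, the antennas may be unlike each other, and each antenna may carry a signal of any dimension.

\noindent{\bf Line-of-sight and OFDM systems.} We verify the condition for a line-of-sight model (Theorem~\ref{th:los}) and for Rayleigh OFDM (Theorem~\ref{th:ray}), in both cases under the continuous-time peak constraint. For Rayleigh OFDM, the least distortion over all precoders is given by a convex program for a single antenna. With $N$ subcarriers, $n$ antennas and $m$ users, the familiar PAPR $\log N$ is replaced near full load by $\log\frac{n}{n-m}$ (Theorem~\ref{th:papr}). That redundancy can give bounded peaks is known from Kashin's representations \cite{LV}. That frequency selectivity leaves the performance unchanged was observed numerically in \cite{SBM}, for a constraint on Nyquist samples.

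\noindent{\bf Method.} The closest rigorous results are universality theorems. Dudeja, Sen and Lu \cite{DSL} treat RLS with scalar separable penalties when the powers of the Gram matrix are within $n^{-1/2+\epsilon}$ of multiples of the identity, entrywise. For iterative algorithms, \cite{WZF,GJKP} allow non-constant diagonals, with scalar coordinates and with comparable entrywise bounds or an assumed cactus property. The matrix CGMT of \cite{MCGMT} requires a Gaussian design and a fixed number of columns. Our proof uses neither Gaussian comparison nor graph expansions of the iterates. Its main step, Lemma~\ref{lem:word}, is a form of freeness over the diagonal \cite{Au} for random block-diagonal matrices that are only assumed to be Lipschitz functions of a Gaussian vector. The estimate is independent of the block sizes.

Several ingredients are borrowed. The fixed-point system is a block form of the adaptive TAP equations \cite{OW}. The auxiliary iteration is a stationary form of orthogonal or vector approximate message passing \cite{OAMP,VAMP}, which \cite{GAK} used to analyze convex programs. Normal approximation through Jacobians follows \cite{Chat,LNP}.

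The results give no rate of convergence. They hold for most antennas and users, not for each one, and they do not cover non-convex alphabets.

\subsection{Paper Organization}
Section~\ref{s:model} describes the model, Section~\ref{s:main} states the results, and Section~\ref{s:concl} concludes. Sections~\ref{s:pf}--\ref{s:pfpapr} contain the proofs. The published inequalities that they use repeatedly are stated in Section~\ref{s:tools}.

\subsection{Notations}
The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the Euclidean or operator norm, the Frobenius norm and the nuclear norm. The transmit space $\R^p$ is divided into one block per antenna, and the symbol space $\R^q$ into its single coordinates. For a matrix $Z$ between such spaces, with blocks $Z_{il}$, we put
\[
|Z|_2^2=\frac1p\tr ZZ^\top,\qquad |Z|_4^4=\frac1p\sum_{i,l}\tr\,(Z_{il}Z_{il}^\top)^2 .
\]
The matrix $\diag Z$ keeps the diagonal blocks of $Z$. We write $\Es$ for the expectation given the channel, and $\cW_2$ for the Wasserstein-2 distance between laws given the channel. The letter $C$ denotes constants that do not depend on the dimensions. Since $q\le Cp$ throughout,
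\begin{equation}\label{eq:norms}
|Z|_4^4\le\|Z\|^2|Z|_2^2,\qquad |\diag Z|_2\le C|Z|_4,\qquad \|Z\|_1\le Cp\,|Z|_2 .
\end{equation}

\section{System model and problem formulation}\label{s:model}
Antenna $i\in\{1,\dots,n\}$ transmits $x_i\in\cX_i\subset\R^{N_i}$. Let $p=\sum_iN_i$ and $\cX=\prod_i\cX_i$. The users receive $Hx+z\in\R^q$, where $z\sim\cN(0,\sigma^2I)$. The RLS precoder maps the symbols $s\in\R^q$ to
\begin{equation}\label{eq:rls}
\hat x=\arg\min_{x\in\cX}\ \|Hx-\sqrt\rho\,s\|^2+\lambda\|x\|^2 .
\end{equation}
The choice $N_i=1$, $\cX_i=[-\sqrt P,\sqrt P]$ is the precoder of \cite{Ma}. Complex systems are treated through their real and imaginary parts. We consider a sequence of systems, and write $S=H^\top H$ and $A=S+\lambda I$.

\begin{assumption}\label{as:1}
The positive constants $\lambda,\Lambda,\rho,\sigma$ are fixed. The channel $H$ is deterministic or random, with $A\preceq\Lambda I$ and $q\le\Lambda p$. Given $H$, the symbols are i.i.d.\ with a fixed symmetric law of unit variance. Each $\cX_i$ is deterministic, closed and convex, has nonempty interior, and satisfies $\cX_i=-\cX_i$.
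\end{assumption}

Symmetries of the constraints reduce the number of parameters. Let $\Gamma$ be a compact group of orthogonal matrices that permute the antenna blocks and preserve $\cX$. The trivial group is always allowed, and $H$ need not be invariant. Let $\cD$ be the algebra of deterministic block-diagonal matrices that commute with $\Gamma$, and define
\[
\cE Z=\int_\Gamma U\,\diag(\E Z)\,U^\top dU .
\]
The map $\cE$ is the mean-square orthogonal projection onto $\cD$. It is unital and completely positive, and $\cE(DZD')=D(\cE Z)D'$ for $D,D'\in\cD$.

\begin{assumption}[Incoherence]\label{as:2}
For every fixed $k\ge0$ and all sequences $D_1,\dots,D_k\in\cD$ of norm at most one, the product $Z=SD_1SD_2\cdots SD_k$ satisfies
\[
\E|Z-\cE Z|_4+\E|ZH^\top|_4\to0 .
\]
\end{assumption}

For deterministic $H$, trivial $\Gamma$ and scalar blocks, it suffices that the off-diagonal entries of $Z$ and the entries of $ZH^\top$ tend to zero uniformly, at any speed.

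All metrics are averages over the symbols for a given channel.

\noindent{\bf Per-antenna power:} $P_{b,i}=\Es\|\hat x_i\|^2$.

\noindent{\bf Distortion power:} $P_{d,k}=\Es([H\hat x]_k-\sqrt\rho s_k)^2$.

\noindent{\bf Signal-to-noise and distortion ratio:} $\mathrm{SINAD}_k=\rho/(P_{d,k}+\sigma^2)$.

\noindent{\bf Bit error probability:} for BPSK, $P_{e,k}=\Es Q(s_k[H\hat x]_k/\sigma)$, where $Q$ is the Gaussian tail function.

\section{Main results}\label{s:main}
\subsection{Distributional characterization through a linear precoder}
Call a pair $(\alpha,V)$ of symmetric matrices in $\cD$ \emph{feasible} if $\lambda I\preceq\alpha\preceq\Lambda I$ and $0\prec V\preceq\rho\Lambda I$. For such a pair and $\zeta\sim\cN(0,V)$, define
\begin{gather}
\theta(\eta)=\arg\min_{x\in\cX}\ \tfrac12x^\top\alpha x-\eta^\top x,\qquad \Delta=\E\nabla\theta(\zeta),\label{eq:theta}\\
u(\eta)=\theta(\eta)-\Delta\eta,\qquad W=\E\,u(\zeta)u(\zeta)^\top .\notag
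\end{gather}
These objects are computed antenna by antenna and do not involve the channel. The channel enters through
\begin{equation}\label{eq:G}
G=(A+\Delta^{-1}-\alpha)^{-1},\quad M=\Delta^{-1}(G-\Delta)\Delta^{-1},\quad B=\Delta^{-1}GH^\top,\quad T=HGH^\top .
\end{equation}
The equivalent linear precoder is
\begin{equation}\label{eq:lin}
x^\circ=G\big(\sqrt\rho\,H^\top s+\Delta^{-1}w\big),\qquad Hx^\circ=\sqrt\rho\,Ts+B^\top w,
\end{equation}
where $w\sim\cN(0,W)$ is independent of $(H,s)$. This is RZF with the block-diagonal regularization $\lambda I+\Delta^{-1}-\alpha$. Its parameters are chosen to solve
\begin{equation}\label{eq:fp}
\cE G=\Delta,\qquad V=\cE\big(\rho BB^\top+MWM\big).
\end{equation}
Approximate solutions are also allowed. The quality of a feasible pair is measured by
\begin{align*}
\varepsilon={}&\E|M|_4+\E|B|_4+\E|BB^\top-\cE(BB^\top)|_4+\sup_{D\in\cD,\ \|D\|\le1}\E|MDM-\cE(MDM)|_4\\
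&+\big|V-\cE(\rho BB^\top+MWM)\big|_2 .
\end{align*}

\begin{theorem}[Parameters of the equivalent]\label{th:fp}
Let Assumption~\ref{as:1} hold.
\begin{enumerate}[label=(\roman*)]
\item If $\cE S\succ0$, then \eqref{eq:fp} has a feasible solution.
\item Under Assumption~\ref{as:2}, every sequence of feasible solutions satisfies $\varepsilon\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{s:pf1}.\end{proof}

\begin{theorem}[Equivalence]\label{th:main}
Let Assumption~\ref{as:1} hold, and let $(\alpha,V)$ be feasible with $\varepsilon\to0$. Then the following quantities have expectation $o(p)$:
\begin{enumerate}[label=(\roman*)]
\item $\sum_{i}\cW_2^2\big(\hat x_i,\theta_i(\zeta_i)\big)$;
\item $\|\Es[\hat x\hat x^\top]-\Es[x^\circ x^{\circ\top}]\|_1+\|\Es[\hat xs^\top]-\Es[x^\circ s^\top]\|_1$;
\item $\sum_{k}\big|\Es\varphi(s_k,[H\hat x]_k)-\Es\varphi(s_k,[Hx^\circ]_k)\big|$, for each fixed bounded Lipschitz $\varphi:\R^2\to\R$.
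\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{s:pf2}.\end{proof}

The theorem holds along every sequence of systems. Hence the errors, divided by $p$, are bounded by a function of $\varepsilon$ that vanishes at zero and depends only on $\lambda,\Lambda,\rho$, the symbol law and $\varphi$. The block sizes and the shapes of the sets $\cX_i$ play no role. A block may also be a whole subarray, in which case coupling inside it is unrestricted.

\subsection{Characterization of the performance metrics}
\begin{corollary}\label{cor:met}
In the setting of Theorem~\ref{th:main}, put $\gamma_k^2=[B^\top WB]_{kk}$ and $P^\circ_{d,k}=\rho[(I-T)^2]_{kk}+\gamma_k^2$. Then
\[
\sum_i\big|P_{b,i}-\E\|\theta_i(\zeta_i)\|^2\big|,\qquad
\sum_k|P_{d,k}-P^\circ_{d,k}|,\qquad
\sum_k\Big|\mathrm{SINAD}_k-\frac{\rho}{P^\circ_{d,k}+\sigma^2}\Big|
\]
have expectation $o(p)$. For BPSK, so does
\[
\sum_k\Big|P_{e,k}-\Es Q\Big(\frac{\sqrt\rho\,s_k[Ts]_k}{\sqrt{\gamma_k^2+\sigma^2}}\Big)\Big| .
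\]
\end{corollary}
\begin{proof}
The first sum follows from (i) and the Cauchy--Schwarz inequality. The next two follow from (ii), since the nuclear norm dominates the sum of the absolute diagonal entries. For the last, apply (iii) to a bounded Lipschitz extension of $(s,r)\mapsto Q(sr/\sigma)$ from $\{\pm1\}\times\R$.
\end{proof}

\subsection{Special cases: line-of-sight and Rayleigh OFDM}
Consider $N$ subcarriers, with a complex $m\times n$ channel $H_\omega$ on subcarrier $\omega$. Antenna $i$ emits a waveform subject to
\begin{equation}\label{eq:peak}
\sup_{t\in\R}|x_i(t)|^2\le P_i,\qquad x_i(t)=\frac1{\sqrt N}\sum_{\omega=0}^{N-1}x_{i\omega}e^{\jj\omega t},
\end{equation}
where $P_i>0$. Complex symbols have unit variance and i.i.d.\ real and imaginary parts, and variances in this subsection are complex variances. Let $\Gamma$ consist of the common phase rotations and time shifts, $x_{i\omega}\mapsto e^{\jj(\phi+\omega t_0)}x_{i\omega}$. Then $\cD$ consists of the complex diagonal matrices.

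\begin{corollary}[The delay profile is irrelevant]\label{cor:ofdm}
Under \eqref{eq:peak} and Assumption~\ref{as:1}, both Assumption~\ref{as:2} and the system \eqref{eq:fp} depend only on the marginal laws of the matrices $H_\omega$.
\end{corollary}
\begin{proof}
Each matrix $Z$ involved is a direct sum of matrices $Z_\omega$, and $Z_\omega$ is a function of $H_\omega$ and of deterministic parameters. Moreover $|Z|_4^4=\frac1{nN}\sum_{\omega,i,l}|[Z_\omega]_{il}|^4$, and $Z$ is bounded.
\end{proof}

In the line-of-sight model, the phase increments of candidate users along a uniform linear array form a Poisson process of intensity $\delta n/2\pi$ on $\R/2\pi\mathbb Z$. A candidate is served if no other candidate lies within $2\pi\kappa/n$ of it. A served user at $\vartheta_k$ has the channel $[H_\omega]_{ki}=n^{-1/2}e^{\jj(i\vartheta_k+\phi_{k\omega})}$, where the phases $\phi_{k\omega}$ are arbitrary. Thus the gains are equal, the delays are arbitrary, and there is no beam squint.

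\begin{theorem}[Line of sight]\label{th:los}
Fix $\delta,\kappa>0$ and let $n\to\infty$, with arbitrary $N$ and $P_i$. This channel satisfies the bounds of Assumption~\ref{as:1}, the condition $\cE S\succ0$, and Assumption~\ref{as:2}. Hence Theorem~\ref{th:main} and Corollary~\ref{cor:met} apply with any feasible solution of \eqref{eq:fp}.
\end{theorem}
\begin{proof}See Section~\ref{s:pflos}.\end{proof}

For Rayleigh fading the system \eqref{eq:fp} becomes explicit. Let $P_i=P$, and let $\cX_1\subset\mathbb C^N$ be the set \eqref{eq:peak}. Let $h\sim\mathcal{CN}(0,I_N)$. For an $\cX_1$-valued function $x$ of $h$, write $E_\omega=\E|x_\omega|^2$ and $c_\omega=\operatorname{Re}\E[\bar h_\omega x_\omega]$, and define
\begin{equation}\label{eq:Dstar}
D_N^\star(\delta,P)=\min_x\ \frac1{\delta N}\sum_\omega\Big(\sqrt{\delta(\rho+E_\omega)}-c_\omega\Big)_+^2 .
\end{equation}
This is a convex problem over a weakly compact subset of $L^2$, so the minimum is attained.

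\begin{theorem}[Rayleigh OFDM]\label{th:ray}
Let each $H_\omega$ have i.i.d.\ $\mathcal{CN}(0,1/n)$ entries, with arbitrary dependence across $\omega$. Let $n\to\infty$, $m/n\to\delta\in(0,\infty)$ and $\log N=o(n)$.
\begin{enumerate}[label=(\roman*)]
\item There are numbers $\alpha_\omega,V_\omega$, common to all antennas and forming a feasible pair, such that
\begin{equation}\label{eq:ray}
\alpha_\omega=\lambda+\frac{\delta}{1+\Delta_\omega},\qquad V_\omega=\frac{\delta(\rho+E_\omega)}{(1+\Delta_\omega)^2},\qquad E_\omega=\E|[\theta_1(\zeta_1)]_\omega|^2 .
\end{equation}
For any such solution, the quantities in Theorem~\ref{th:main}, divided by $nN$, tend to zero in probability.
\item The least distortion of any precoder satisfies, in probability,
\[
\frac1{mN}\,\Es\min_{x\in\cX}\|Hx-\sqrt\rho\,s\|^2-D_N^\star(\delta,P)\to0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{s:pfray}.\end{proof}

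For $N=1$, \eqref{eq:ray} is the complex counterpart of the saddle-point equations of \cite{Ma}, whose variables are given by $\beta^2=4V$ and $\delta\tau^2=\rho+E$.

\subsection{Limiting case: load close to one}
For $\delta<1$, zero-forcing uses the average per-antenna power $P_{\rm ZF}=\rho\delta/(1-\delta)$. Let $P_N^\star(\delta)=\inf\{P:D_N^\star(\delta,P)=0\}$ be the peak power needed for vanishing distortion.

\begin{theorem}[Continuous-time peak power]\label{th:papr}
For all $N$, $\delta$ and $P$, we have $D_N^\star(\delta,P)\ge D_1^\star(\delta,P)$. For every $\delta<1$, $\sup_NP_N^\star(\delta)<\infty$. As $\delta\uparrow1$, uniformly in $N\geq 1$,
\[
P_N^\star(\delta)=(1+o(1))\,P_{\rm ZF}\log\frac1{1-\delta}.
\]
\end{theorem}
\begin{proof}See Section~\ref{s:pfpapr}.\end{proof}

To first order, therefore, limiting a wideband waveform at all times costs no more than limiting a single sample.

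\section{Conclusion}\label{s:concl}
On bounded incoherent channels, RLS precoding under symmetric convex per-antenna constraints behaves like RZF with extra regularization and independent antenna noise. This reduces its analysis to resolvent calculations and single-antenna problems. It covers a line-of-sight model and continuous-time OFDM peaks. Rates of convergence and non-convex constraints remain open.

\section{Proof of main results}\label{s:pf}
Rescaling $\cX$, we take $\rho=1$ in Sections~\ref{s:pf}--\ref{s:pfit}.

The map $\theta$ is odd and $\Gamma$-equivariant. It is the gradient of a convex function, and $0\preceq\nabla\theta\preceq\alpha^{-1}$ almost everywhere. Near the origin $\nabla\theta=\alpha^{-1}$. Hence $\Delta,W\in\cD$ and $0\prec\Delta\preceq\alpha^{-1}$, and $\|W\|\le C$ by the Poincar\'e inequality. In particular $0\prec G\preceq\lambda^{-1}I$. With $K=A-\alpha$ we have $G=(K+\Delta^{-1})^{-1}$, which gives
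\begin{equation}\label{eq:id}
\begin{gathered}
M=KGK-K,\qquad B=(I-KG)H^\top,\qquad I+\Delta M=G\Delta^{-1},\\
K(I+\Delta M)=-M,\qquad (I+K\Delta)B=H^\top .
\end{gathered}
\end{equation}
So $M$, $B$ and $T$ have bounded norm, however small $\Delta$ is.

\subsection{Proof of Theorem \ref{th:fp}}\label{s:pf1}
(i) Let $\cE S\succeq c_0I$ with $c_0>0$, and let $c=\min\{\lambda,c_0(\lambda/\Lambda)^4\}$. Consider the compact convex set of symmetric pairs in $\cD$ with $\lambda I\preceq\alpha\preceq\Lambda I$ and $cI\preceq V\preceq\alpha$. On this set, put $\Sigma=\Delta^{-1}-\alpha\succeq0$ and $\Omega=\Delta^{-1}W\Delta^{-1}$. The Poincar\'e inequality and $\nabla\theta\,\alpha\nabla\theta\preceq\nabla\theta$ give
\begin{equation}\label{eq:W}
W\preceq\E[(\nabla\theta-\Delta)\alpha(\nabla\theta-\Delta)]\preceq\Delta-\Delta\alpha\Delta ,
\end{equation}
that is, $\Omega\preceq\Sigma$. Define $\Delta'=\cE G$ and
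\[
\alpha'=\Delta'^{-1}-\Sigma,\qquad V'=\Delta'^{-1}\cE\big[GSG+(G-\Delta')\Omega(G-\Delta')\big]\Delta'^{-1}.
\]
This map is continuous, because $\Delta=\E[\theta(\zeta)\zeta^\top]V^{-1}$. We check that it preserves the set.

From $(\Lambda I+\Sigma)^{-1}\preceq G\preceq R:=(\lambda I+\Sigma)^{-1}$ we get $\lambda I\preceq\alpha'\preceq\Lambda I$. Replacing $\Omega$ by $\Sigma$ and using $G(S+\Sigma)G\preceq G$, we get $V'\preceq\Delta'^{-1}-\Sigma=\alpha'$. Next, $GH^\top=RH^\top(I+HRH^\top)^{-1}$, so $GSG\succeq(\lambda/\Lambda)^2RSR$. The inverse of $R\Delta'^{-1}$ is $I-\Delta'(\alpha'-\lambda I)$, whose norm is at most $\Lambda/\lambda$. Thus $V'\succeq cI$.

Brouwer's theorem gives a fixed point. There $\Delta'=\Delta$, and \eqref{eq:fp} follows.

(ii) We have $G=\Delta^{1/2}(I+\Delta^{1/2}K\Delta^{1/2})^{-1}\Delta^{1/2}$. The matrix being inverted has spectrum in $[\lambda/\Lambda,1+\Lambda/\lambda]$, since $K\succeq\lambda I-\alpha\succeq-(1-\lambda/\Lambda)\alpha$. Approximate $1/x$ by a polynomial on this interval. By \eqref{eq:id}, each of $M$, $MDM$ and $BB^\top$ is then within any given operator-norm distance of a sum of boundedly many terms $D_0SD_1\cdots SD_k$, with $k$ and the $D_j\in\cD$ bounded. The same holds for $B$, with a final factor $H^\top$. Assumption~\ref{as:2} applies to each term. Finally, \eqref{eq:fp} gives $\cE M=0$ and removes the last term of $\varepsilon$. \hfill$\square$

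\subsection{Two lemmas}
The following definitions refer to sequences of systems, with uniform constants. Let $g$ be a standard Gaussian vector, independent of $H$.

A block-diagonal matrix $d=\bigoplus_lF_l(v_l)$ is \emph{admissible} if two conditions hold. First, $v=(v_l)_l$ is a $C^1$ and $C$-Lipschitz function of $g$, which may depend on $H$. Second, each $F_l$ is a $C^1$ matrix function with
\begin{equation}\label{eq:adm}
\|F_l\|+\Big\|\sum_c\partial_cF_l\,\partial_cF_l^\top\Big\|+\Big\|\sum_c\partial_cF_l^\top\partial_cF_l\Big\|\le C,\qquad \|F_l(v)-F_l(v')\|_F\le C\|v-v'\| .
\end{equation}
Sums, products and transposes of admissible matrices are admissible. An admissible $d$ is \emph{centered} if $\E|\Es d|_2\to0$.

A \emph{letter} is a matrix $L$ that depends only on $H$, has bounded norm, and satisfies $\E|L|_4\to0$. A \emph{word} is a product
\[
Y=L_1d_1L_2\cdots d_{k-1}L_k
\]
of a fixed number $k\ge1$ of letters, separated by centered admissible matrices. No independence between the $d_j$, or between their blocks, is assumed.

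\begin{lemma}\label{lem:word}
Let $Y$ be a word, $e$ an admissible matrix, $d$ a centered admissible matrix, and $R$ a bounded matrix depending only on $H$. Then
\begin{enumerate}[label=(\alph*)]
\item $\E|Y|_4\to0$;
\item $\E|\diag(YeR)-\Es\diag(YeR)|_2\to0$;
\item $\E\big|\Es[dYe]\big|_2\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}See Section~\ref{s:pfword}.\end{proof}

We approach $\hat x$ through the iteration
\begin{equation}\label{eq:it}
\eta^0\sim\cN(0,V),\qquad u^t=u(\eta^t),\qquad \eta^{t+1}=Bs+Mu^t,
\end{equation}
where $\eta^0$ is independent of $(H,s)$.

\begin{lemma}\label{lem:it}
In the setting of Theorem~\ref{th:main}, for fixed $t,t'$:
\begin{enumerate}[label=(\alph*)]
\item $\E\sum_i\cW_2^2(\eta^t_i,\zeta_i)=o(p)$;
\item the matrices $\Es[u^ts^\top]$ and $\Es[u^tu^{t\top}]-W$, and the off-diagonal part of $\Es[u^tu^{t'\top}]$, have expected nuclear norm $o(p)$;
\item Theorem~\ref{th:main}(iii) holds with $Ts+B^\top u^t$ in place of $H\hat x$.
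\end{enumerate}
\end{lemma}
\begin{proof}See Section~\ref{s:pfit}.\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{s:pf2}
\noindent{\bf Orthogonality.} Let $D\in\cD$ be bounded. By Lemma~\ref{lem:it}(b), replacing $M$ by $\diag M$ changes $\E[u^{t\top}DMu^{t'}]$ by $o(p)$. By the same lemma and \eqref{eq:norms},
\[
\E\|(\diag M)u^{t'}\|^2=\E\tr[(\diag M)^2W]+o(p)=o(p).
\]
Since $\E\|u^t\|^2=O(p)$, it follows that
\begin{equation}\label{eq:orth}
\E[u^{t\top}DMu^{t'}]=o(p).
\end{equation}

\noindent{\bf Convergence of the iteration.} Let $a^t=\eta^{t+1}-\eta^t$ and $b^t=u^{t+1}-u^t$, so that $a^{t+1}=Mb^t$. Let $\Psi(a)=a^\top(\Delta-\Delta\alpha\Delta)a$, and note that $0\le\Psi(a)\le\|a\|^2/\lambda$. For any vectors $a,b$ and $y=\Delta a+b$,
\begin{equation}\label{eq:en}
y^\top(a-\alpha y)=\Psi(a)+b^\top(I-2\alpha\Delta)a-b^\top\alpha b .
\end{equation}
We use this identity twice, with $t\ge1$.

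For $(a,b)=(a^t,b^t)$ we have $y=\theta(\eta^{t+1})-\theta(\eta^t)$. The left side of \eqref{eq:en} is nonnegative, because $\eta-\alpha\theta(\eta)$ lies in the normal cone of $\cX$ at $\theta(\eta)$.

For $(a,b)=(a^{t+1},b^t)$ we have $y=(I+\Delta M)b^t$, so $a^{t+1}=-Ky$ by \eqref{eq:id}. The left side then equals $-y^\top Ay\le-\lambda\Lambda^{-2}\|a^{t+1}\|^2$.

In both cases the middle term has expectation $o(p)$ by \eqref{eq:orth}. Subtracting the two relations gives
\[
\E\Psi(a^{t+1})+\lambda\Lambda^{-2}\,\E\|a^{t+1}\|^2\le\E\Psi(a^t)+o(p).
\]
Since $\E\|a^1\|^2\le Cp$, we obtain, with $C$ independent of $t$,
\begin{equation}\label{eq:geo}
\limsup\ \frac1p\E\|a^t\|^2\le C(1+\lambda^2/\Lambda^2)^{-t}.
\end{equation}

\noindent{\bf Identification of the limit.} Put $x^t=\theta(\eta^t)=\Delta\eta^t+u^t$. By \eqref{eq:id}, $(I+K\Delta)\eta^{t+1}=H^\top s-Ku^t$, which is the same as
\[
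\eta^t-\alpha x^t=H^\top s-(I+K\Delta)a^t-Ax^t .
\]
The left side lies in the normal cone at $x^t$. So $x^t$ solves \eqref{eq:rls} with its linear term $H^\top s$ shifted by $-(I+K\Delta)a^t$. Strong convexity gives $\|x^t-\hat x\|\le C\|a^t\|$. Also
\[
x^t+\Delta a^t=\Delta\eta^{t+1}+u^t=G(H^\top s+\Delta^{-1}u^t).
\]
Thus $\hat x$ is within $C\|a^t\|$ of both $\theta(\eta^t)$ and $G(H^\top s+\Delta^{-1}u^t)$. Statements (i)--(iii) follow from parts (a)--(c) of Lemma~\ref{lem:it} and \eqref{eq:geo}, on letting $t\to\infty$ last. For (ii) we use the inequality
\begin{equation}\label{eq:nuc}
\|\Es[ab^\top]\|_1\le(\Es\|a\|^2\,\Es\|b\|^2)^{1/2}
\end{equation}
to pass from mean-square closeness to closeness of covariances. \hfill$\square$

\section{Proof of Lemma \ref{lem:word}}\label{s:pfword}
\noindent{\bf Two derivative bounds.} Let $d=\bigoplus F_l(v_l)$ be admissible, and let $X,X'$ have bounded norm. Put $Z^a=X(\partial d/\partial g_a)X'$. We claim that
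\begin{align}
\sum_a|\diag Z^a|_2^2&\le C|X|_4^2|X'|_4^2,\label{eq:d1}\\
\E_{\tilde g}\Big|\sum_a\tilde g_aZ^a\Big|_4^4&\le C\big(|X|_4^4+|X'|_4^4\big),\label{eq:d2}
\end{align}
where $\tilde g$ is an independent standard Gaussian vector.

Define $\Phi_l(O)=\sum_c(\partial_cF_l)O(\partial_cF_l)^\top$. The Cauchy--Schwarz inequality and \eqref{eq:adm} give
\[
|\tr O'\Phi_l(O)|\le\Big(\sum_c\|O'\partial_cF_l\|_F^2\Big)^{1/2}\Big(\sum_c\|(\partial_cF_l)O^\top\|_F^2\Big)^{1/2}\le C\|O'\|_F\|O\|_F .
\]
So $\Phi_l$ is bounded in Frobenius norm. Since the Jacobian of $v$ has bounded operator norm,
\begin{equation}\label{eq:carre}
\Xi_{ij}:=\sum_aZ^a_{ij}Z^{a\top}_{ij}\preceq C\sum_lX_{il}\,\Phi_l(X'_{lj}X'^\top_{lj})\,X_{il}^\top .
\end{equation}
Taking $j=i$ and summing the traces gives
\[
\sum_i\tr\Xi_{ii}\le C\sum_{i,l}\|X_{il}^\top X_{il}\|_F\,\|X'_{li}X'^\top_{li}\|_F\le Cp\,|X|_4^2|X'|_4^2,
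\]
which is \eqref{eq:d1}.

For fixed $j$, the sums on the right of \eqref{eq:carre} are the diagonal blocks of $XO_jX^\top$, where $O_j=\bigoplus_l\Phi_l(X'_{lj}X'^\top_{lj})$. Therefore
\[
\sum_{i,j}\|\Xi_{ij}\|_F^2\le C\sum_j\|O_j\|_F^2\le Cp\,|X'|_4^4 .
\]
By transposition, $\Xi'_{ij}:=\sum_aZ_{ij}^{a\top}Z^a_{ij}$ satisfies $\sum_{i,j}\|\Xi'_{ij}\|_F^2\le Cp|X|_4^4$. For $O=\sum_a\tilde g_aZ^a_{ij}$, Wick's formula gives
\[
\E\tr(OO^\top)^2=\|\Xi_{ij}\|_F^2+\|\Xi'_{ij}\|_F^2+\sum_{a,b}\tr\,(Z^a_{ij}Z_{ij}^{b\top})^2 .
\]
The last sum is at most $\sum_{a,b}\|Z^a_{ij}Z_{ij}^{b\top}\|_F^2=\|\Xi'_{ij}\|_F^2$. This proves \eqref{eq:d2}.

\noindent{\bf Induction on the number of letters.} All norms in the lemma are bounded, so convergence of their first moments is equivalent to convergence of any moment. Assume that the lemma holds for words with fewer than $k$ letters.

(a) For $k=1$ this is the definition of a letter. For $k=2$ we have $\Es Y=L_1(\Es d_1)L_2$. For $k\ge3$ we have $\Es Y=L_1\Es[d_1Y'd_{k-1}]L_k$ with a shorter word $Y'$. By centering in the first case and (c) in the second, $\E|\Es Y|_2\to0$. Hence $\E|\Es Y|_4\to0$ by \eqref{eq:norms}. Each term in the derivative of $Y$ has the form $X(\partial d_j)X'$, where $X$ and $X'$ are shorter words. Pisier's inequality (Lemma~\ref{lem:tools}(b)) and \eqref{eq:d2} give $\E|Y-\Es Y|_4^4\to0$.

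(b) Each term in the derivative of $YeR$ has the form $X(\partial d_j)X'$ or $X(\partial e)X'$, where $X$ is a word with at most $k$ letters and $X'$ is bounded. Apply the Poincar\'e inequality, \eqref{eq:d1} and (a).

(c) Take $R=(\Es[dYe])^\top$. Since $d$ is block-diagonal,
\[
|R|_2^2=\frac1p\Es\tr\big[d\,\diag(YeR)\big].
\]
By (b), we may replace $\diag(YeR)$ by its conditional mean. What remains is at most $C|\Es d|_2$, whose expectation tends to zero. \hfill$\square$

\section{Proof of Lemma \ref{lem:it}}\label{s:pfit}
\noindent{\bf Step 1: a smooth iteration.} Let $g=(g_0,g_1)$ be standard Gaussian in $\R^p\times\R^q$. Realize $\eta^0=V^{1/2}g_0$ and $s=\psi_0(g_1)$, where the odd quantile transform $\psi_0$ acts coordinatewise. Fix $\tau>0$. Choose an odd, smooth, compactly supported $\psi$ with Gaussian $L^2$ norm one and within $\tau$ of $\psi_0$ in that norm. Put $\tilde s=\psi(g_1)$.

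Let $\theta^\tau(\eta)=\E\theta(\eta+\tau\xi)$, with $\xi$ standard Gaussian. Then $\|\theta^\tau-\theta\|\le\tau\sqrt p/\lambda$ and $0\preceq\nabla\theta^\tau\preceq\alpha^{-1}$. Starting from $\tilde\eta^0=\eta^0$, define
\begin{gather*}
V^t=\cE(\tilde\eta^t\tilde\eta^{t\top}),\qquad \zeta^t\sim\cN(0,V^t),\qquad \Delta^t=\E\nabla\theta^\tau(\zeta^t)\in\cD,\\
\tilde u^t=\theta^\tau(\tilde\eta^t)-\Delta^t\tilde\eta^t,\qquad \tilde\eta^{t+1}=B\tilde s+M\tilde u^t .
\end{gather*}
The iterates are odd Lipschitz functions of $g$, so their conditional means vanish. Until Step~5, constants may depend on $\tau$ and $t$. The Jacobians $J^t=\nabla\tilde\eta^t$ satisfy
\begin{equation}\label{eq:J}
J^{t+1}=B\nabla\tilde s+Md^tJ^t,\qquad d^t=\nabla\theta^\tau(\tilde\eta^t)-\Delta^t .
\end{equation}

The matrix $d^t$ is admissible. Indeed, $\partial_c\nabla\theta_i^\tau=\tau^{-1}\E[\xi_c\nabla\theta_i(\cdot+\tau\xi)]$, so Bessel's inequality gives
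\[
\sum_c\|(\partial_c\nabla\theta_i^\tau)y\|^2\le(\tau\lambda)^{-2}\|y\|^2\quad\text{for all }y.
\]
The tensor $\nabla^2\theta_i^\tau$ is fully symmetric, so this single inequality gives all three derivative bounds in \eqref{eq:adm}.

For $r\in[0,1]$, let $g'=rg+\sqrt{1-r^2}\,g''$, where $g''$ is an independent copy of $g$. A prime denotes evaluation at $g'$. We prove the following statement by induction on $t$.

\smallskip
\noindent$(\mathsf P_t)$ \emph{Let $a,b\le t$ and $r\in[0,1]$. Let $F=(\tilde\eta^a,\tilde\eta'^b)$, and let $F^\circ$ be the centered Gaussian pair whose four covariance matrices are obtained by applying $\cE$ to those of $F$. Then $\E\sum_i\cW_2^2(F_i,F_i^\circ)=o(p)$.}
\smallskip

Statement $(\mathsf P_0)$ is immediate. By the Lipschitz bound in \eqref{eq:adm}, $(\mathsf P_t)$ has two consequences for $a,b\le t$. First, $d^a$ is centered. Second, for bounded $D\in\cD$,
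\begin{equation}\label{eq:merge}
d^aDd'^b=\bar D+(\text{a centered admissible matrix}).
\end{equation}
Here $\bar D$ is the mean of the left side with $F^\circ$ in place of $F$. It lies in $\cD$, because $\theta^\tau$ is equivariant and the law of $F^\circ$ is $\Gamma$-invariant.

\noindent{\bf Step 2: products of Jacobians.} Assume $(\mathsf P_{t-1})$, and let $a,b\le t$. We claim that
\begin{equation}\label{eq:JJ}
J^aJ'^{b\top}=D+(\text{boundedly many terms }Y,\ Ye\text{ or }eY),
\end{equation}
where $D\in\cD$ is bounded, each $Y$ is a word, and each $e$ is admissible.

By \eqref{eq:J}, the left side is a sum of terms $OZO'^\top$. Here $O=Md^{a-1}\cdots Md^{j}$ and $O'=Md'^{b-1}\cdots Md'^{j'}$ are possibly empty chains, and $Z$ is either $V$ or $Be_rB^\top$, where $e_r=\nabla\tilde s\,\nabla\tilde s'^\top$. The diagonal matrix $e_r$ is a multiple of the identity plus a centered admissible matrix. Since $\varepsilon\to0$, the matrices $M$, $B$ and $BB^\top-\cE(BB^\top)$ are letters. So $Z$ is an element of $\cD$ plus a sum of words.

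If $Z$ is a word, then so is $OZO'^\top$. Suppose that $Z\in\cD$. If at least one chain is empty, the term already has a form listed in \eqref{eq:JJ}. Otherwise, by \eqref{eq:merge}, its central part is
\[
Md^jZd'^{j'}M=\cE(M\bar DM)+\big[M\bar DM-\cE(M\bar DM)\big]+M(\text{centered})M .
\]
The bracket is a letter, so this is again an element of $\cD$ plus words. Both chains are now shorter, and repeating the reduction proves \eqref{eq:JJ}.

Lemma~\ref{lem:word}(a), \eqref{eq:norms} and the projection property of $\cE$ now give, for each $r$,
\begin{equation}\label{eq:ker}
\E\big|\diag(J^aJ'^{b\top})-\cE(J^aJ'^{b\top})\big|_2^2\to0 .
\end{equation}

\noindent{\bf Step 3: normal approximation.} Apply Lemma~\ref{lem:tools}(a), given $H$, to $F_i$ as a function of $(g,g'')$. It produces a random matrix $\mathsf K_i$ such that $\Es[F_i\,\varphi(F_i)]=\Es[\mathsf K_i\nabla\varphi(F_i)]$ for smooth Lipschitz $\varphi$. Each of its four parts is an integral over $r_1\in[0,1]$ of the $i$th diagonal block of a product as in \eqref{eq:ker}. The product is taken at correlation $r_1$, or at correlation $rr_1$ and multiplied by $r$. Let $\mathsf V_i$ be the covariance of $F_i^\circ$. Dominated convergence and \eqref{eq:ker} give
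\[
\sum_i\E\|\mathsf K_i-\mathsf V_i\|_F^2=o(p).
\]
Add independent $\cN(0,\nu^2I)$ vectors to $F_i$ and $F_i^\circ$, where $0<\nu\le1$. This adds $\nu^2I$ to both $\mathsf K_i$ and $\mathsf V_i$. Also $\|\mathsf V_i\|\le C$ by the Poincar\'e inequality. Lemma~\ref{lem:tools}(c) gives
\[
\E\sum_i\cW_2^2(F_i,F_i^\circ)\le C\nu^2p+\nu^{-4}o(p).
\]
Letting $\nu\to0$ proves $(\mathsf P_t)$.

\noindent{\bf Step 4: covariances and received signals.} By Lemma~\ref{lem:tools}(a),
\[
\Es[\tilde u^a\tilde u^{b\top}]=\int_0^1\Es[d^aJ^aJ'^{b\top}d'^b]\,dr,\qquad
\Es[\tilde u^a\tilde s^\top]=\int_0^1\Es[d^aJ^a\nabla\tilde s'^\top]\,dr .
\]
Insert \eqref{eq:JJ} in the first integrand. One term is block-diagonal. Each of the others has the form $dYe$ with $d$ centered, or is the transpose of such a product. The second integrand is a sum of terms $d^a(OB)e_r$, in which $OB$ is a word. By Lemma~\ref{lem:word}(c),
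\begin{equation}\label{eq:cov}
\E\big|\Es[\tilde u^a\tilde u^{b\top}]-\diag\Es[\tilde u^a\tilde u^{b\top}]\big|_2+\E\big|\Es[\tilde u^a\tilde s^\top]\big|_2\to0 .
\end{equation}

Next let $v=B^\top\tilde u^t$ and $\tilde\gamma_k^2=\Es v_k^2$. For fixed reals $\beta_1,\beta_2$, let $R=\beta_1I+\beta_2T$ and
\[
f_k(\beta)=\Es\exp\big(\jj\beta v_k+\jj[R\tilde s]_k\big).
\]
Lemma~\ref{lem:tools}(a) gives $\partial_\beta f_k=-\Es[(\beta\mathsf k_k+\mathsf l_k)\exp(\jj\beta v_k+\jj[R\tilde s]_k)]$, where $\mathsf k$ and $\mathsf l$ are the diagonals of
\[
\int_0^1B^\top d'^tJ'^tJ^{t\top}d^tB\,dr\qquad\text{and}\qquad\int_0^1B^\top d'^tJ'^t\nabla\tilde s^\top R\,dr .
\]
By \eqref{eq:J} and \eqref{eq:JJ}, both integrands are sums of products covered by Lemma~\ref{lem:word}(b) and of their transposes. So, on average over $k$, $\mathsf k_k$ and $\mathsf l_k$ are close to their conditional means. These means are $\tilde\gamma_k^2$ and $\Es v_k[R\tilde s]_k$, and the latter is negligible by \eqref{eq:cov}. Solving the differential equation, we obtain
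\[
\E\sum_k\big|f_k(\beta)-e^{-\beta^2\tilde\gamma_k^2/2}f_k(0)\big|=o(p).
\]
Take $\beta=\beta_2$. This compares the characteristic function of $(\tilde s_k,[T\tilde s]_k+v_k)$ with that of $(\tilde s_k,[T\tilde s]_k+\tilde\gamma_k\xi)$, where $\xi$ is an independent standard normal variable. The second moments of these pairs sum to $O(p)$. A bounded continuous function can be approximated uniformly on any square by uniformly bounded trigonometric polynomials. Hence the comparison extends to every bounded Lipschitz $\varphi$.

\noindent{\bf Step 5: removing the smoothing.} Write $a\approx b$ if $\lim_{\tau\to0}\limsup p^{-1}\E\|a-b\|^2=0$ for vectors, with $\E\|a-b\|_1$ in place of $\E\|a-b\|^2$ for matrices. The second moments of the iterates are at most $Cp$, with $C$ independent of $\tau$. We show by induction that $\tilde\eta^t\approx\eta^t$ and $V^t\approx V$. Both hold with equality for $t=0$.

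Couple $\zeta^t=(V^t)^{1/2}\xi$ and $\zeta=V^{1/2}\xi$. Then $\zeta^t\approx\zeta$ by Lemma~\ref{lem:tools}(d), so $\theta^\tau(\zeta^t)\approx\theta(\zeta)$. By Gaussian integration by parts, the projections of these two vectors onto linear functions of $\xi$ are $\Delta^t\zeta^t$ and $\Delta\zeta$. Hence $\Delta^t\zeta^t\approx\Delta\zeta\approx\Delta\zeta^t$. Since
\[
\E\|(\Delta^t-\Delta)\tilde\eta^t\|^2=\tr[(\Delta^t-\Delta)^2V^t]=\E\|(\Delta^t-\Delta)\zeta^t\|^2,
\]
we get $\tilde u^t\approx u(\tilde\eta^t)\approx u^t$, and therefore $\tilde\eta^{t+1}\approx\eta^{t+1}$.

By $(\mathsf P_t)$ and \eqref{eq:nuc}, $\diag\Es[\tilde u^t\tilde u^{t\top}]\approx W$. Together with \eqref{eq:cov} this gives $\Es[\tilde u^t\tilde u^{t\top}]\approx W$, and
\[
V^{t+1}\approx\cE(BB^\top+MWM)\approx V .
\]
This completes the induction. It also shows that $\sum_k|\tilde\gamma_k^2-[B^\top WB]_{kk}|$ is negligible. Letting $\tau\to0$ in $(\mathsf P_t)$, in \eqref{eq:cov} and in the comparison of Step~4 proves (a), (b) and (c). \hfill$\square$

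\section{Proof of the results for the special cases}
\subsection{Proof of Theorem \ref{th:los}}\label{s:pflos}
The served angles are $2\pi\kappa/n$-separated. Thus $m\le n/\kappa$ for $n\ge\kappa$, and the large sieve inequality \cite{MV} gives $\|H_\omega\|^2\le1+1/\kappa$. For large $n$, $\cE S=\delta e^{-2\kappa\delta}I$. By Corollary~\ref{cor:ofdm}, it suffices to check Assumption~\ref{as:2} on one subcarrier, uniformly in the diagonal matrices $D_j$. The phases $\phi_{k\omega}$ do not affect it.

We have $S_{il}=a(l-i)/n$, where $a(\ell)=\sum_ke^{\jj\ell\vartheta_k}$. Divide the circle into $n$ equal arcs. Their contributions to $a(\ell)$ are bounded and have a bounded range of dependence. So every joint cumulant of $a(\ell_1),\dots,a(\ell_r)$ is $O(n)$, uniformly in the lags. By rotation invariance, it vanishes unless $\ell_1+\dots+\ell_r=0$.

Consider a sum over $v$ indices in $\{1,\dots,n\}$ of bounded coefficients times $\E\prod_ea(\ell_e)$, where the $\ell_e$ are linear forms in the indices. Expand the expectation into cumulants. Call a vector $(w_e)$ a \emph{relation} if $\sum_ew_e\ell_e\equiv0$. For a partition $\pi$ of the factors, let $\nu$ be the dimension of the space of relations that are constant on each part of $\pi$. The parts impose $|\pi|-\nu$ independent linear constraints on the indices. Hence $\pi$ contributes
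\[
O(n^{|\pi|})\,n^{v-|\pi|+\nu}=O(n^{v+\nu}).
\]
We apply this three times to $Z=SD_1\cdots SD_k$, with $k\ge1$.

\noindent{\bf Off-diagonal entries.} In $\sum_{i\ne l}\E|Z_{il}|^4$, the factors form four paths between $i$ and $l$. Here $v=4k-2$ and the normalization is $n^{-4k}$. A relation is constant along each path, and the four constants satisfy one equation. If $\nu=3$, then no part of $\pi$ meets two paths, and the constraints force $i=l$. So $\nu\le2$, and the sum is $O(1)$.

\noindent{\bf Diagonal entries.} In $\sum_i\operatorname{Var}Z_{ii}$, the factors form two loops. Here $v=2k-1$ and the normalization is $n^{-2k}$. A relation is constant on each loop, and only partitions that connect the loops contribute. So $\nu\le1$, and the sum is $O(1)$. Since $Z_{ii}$ is bounded, the same holds for the fourth central moments.

\noindent{\bf Beams.} The sum of the fourth powers of the moduli of the entries of $ZH^*$ equals
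\[
n^{-2}\sum_{i,l_1,\dots,l_4}Z_{il_1}Z_{il_2}\bar Z_{il_3}\bar Z_{il_4}\,a(l_3+l_4-l_1-l_2).
\]
Here $v=4k+1$ and the normalization is $n^{-4k-2}$. A relation is determined by its weight on the last factor, so $\nu\le1$ and the expectation is $O(1)$. For $k=0$ the sum is $m/n$.

Dividing the three sums by $n$ proves Assumption~\ref{as:2}. \hfill$\square$

\subsection{Proof of Theorem \ref{th:ray}}\label{s:pfray}
Add the antenna permutations to $\Gamma$. An element of $\cD$ is now one scalar per subcarrier. Replace $H_\omega$ by zero if $\|H_\omega\|>2+\sqrt\delta$. Since $\log N=o(n)$, no subcarrier is changed with probability tending to one. Assumption~\ref{as:1} then holds with $\Lambda=\lambda+(2+\sqrt\delta)^2$.

(i) View \eqref{eq:ray} as a map on the set
\[
\lambda\le\alpha_\omega\le\lambda+\delta,\qquad \delta\rho(1+1/\lambda)^{-2}\le V_\omega\le\rho\alpha_\omega .
\]
On this set, \eqref{eq:W} gives $E_\omega=W_\omega+\Delta_\omega^2V_\omega\le\rho\Delta_\omega$. So the map preserves the set, and Brouwer's theorem gives a solution.

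We check that $\varepsilon\to0$, dropping the index $\omega$. Let $\varsigma=\lambda+1/\Delta-\alpha\ge\lambda$. Then $M=f(S)$ and $BB^*=b(S)$, where
\[
f(\mu)=\frac1{\Delta^2(\mu+\varsigma)}-\frac1\Delta=-\frac{\mu+\lambda-\alpha}{1+\Delta(\mu+\lambda-\alpha)},\qquad b(\mu)=\mu\,(1+\Delta f(\mu))^2 .
\]
These functions are bounded and Lipschitz on $[0,\Lambda]$, uniformly in the parameters. By unitary invariance, the entries of $B$, and those of $Z-n^{-1}(\tr Z)I$ for $Z\in\{M,M^2,BB^*\}$, have fourth moments $O(n^{-2})$. The normalized traces converge, uniformly, to integrals against the Marchenko--Pastur law \cite{BS}.

For that law, $\int(\mu+\varsigma)^{-1}$ is the unique positive root $y$ of $1/y=\varsigma+\delta/(1+y)$. The first equation of \eqref{eq:ray} says that this root is $\Delta$. Differentiating in $\varsigma$ gives $\int(\mu+\varsigma)^{-2}=\Delta^2/(1-\delta'\Delta^2)$, where $\delta'=\delta/(1+\Delta)^2$. It follows that
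\[
\int f=0,\qquad \int f^2=\int b=\lim\frac1n\tr(I-T)^2=\chi:=\frac{\delta'}{1-\delta'\Delta^2}.
\]
The second equation of \eqref{eq:ray} is equivalent to $V=\chi(\rho+W)$. Hence $\varepsilon\to0$, and Theorem~\ref{th:main} applies.

(ii) By \eqref{eq:lin}, the distortion of $x^\circ$ on one subcarrier, divided by $n$, is $\chi(\rho+W)+o(1)=V+o(1)$. So the conditional mean of the optimal cost in \eqref{eq:rls}, divided by $nN$, is
\[
\frac1N\sum_\omega(V_\omega+\lambda E_\omega)+o(1)
\]
in probability. We claim that the sum is the minimum of the convex functional
\[
x\mapsto\sum_\omega\Big[\Big(\sqrt{\delta(\rho+E_\omega)}-c_\omega\Big)_+^2+\lambda E_\omega\Big].
\]
Take $x=\theta_1((\sqrt{V_\omega}\,h_\omega)_\omega)$. Then $c_\omega=\Delta_\omega\sqrt{V_\omega}$, and \eqref{eq:ray} gives $\sqrt{\delta(\rho+E_\omega)}-c_\omega=\sqrt{V_\omega}$. The gradient of the functional at $x$ has coordinates $2(\alpha_\omega x_\omega-\sqrt{V_\omega}\,h_\omega)$. The definition of $\theta$ is then the first-order condition for a minimum, which proves the claim.

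By Parseval's identity, $\|x\|^2\le NP$ on $\cX_1$. So setting $\lambda=0$ changes both normalized minima by at most $\lambda P$. Let $\lambda\to0$. \hfill$\square$

\section{Proof of the result for the limiting case}\label{s:pfpapr}
We prove Theorem~\ref{th:papr}. Put $\ell=\log\frac1{1-\delta}$.

\noindent{\bf Lower bound.} Relax the peak constraint to the $N$ Nyquist samples. The relaxed set is invariant under cyclic shifts of the subcarriers. By convexity, averaging over these shifts gives a minimizer for which $(E_\omega,c_\omega)$ equals the same pair $(E,c)$ for all $\omega$. The Nyquist samples of the waveform of $h$ are $\mathcal{CN}(0,1)$. By Parseval's identity, a uniformly chosen sample gives a scalar pair $(h,x)$ with $|x|^2\le P$ and the same $(E,c)$. Replacing $x$ by $\E[x\mid h]$ can only lower the objective. Hence $D_N^\star\ge D_1^\star$.

Suppose that $D_1^\star=0$. Then $c>0$ and $c^2\ge\delta(\rho+E)$. Since $E\ge c^2$, we get $c^2\ge P_{\rm ZF}$. Moreover,
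\[
\frac{1-\delta}{\delta}\ge\frac{E-c^2}{c^2}=\E\Big|\frac xc-h\Big|^2\ge\mathbb P\Big(|h|\ge\frac{\sqrt P}{c}+1\Big)=e^{-(\sqrt P/c+1)^2}.
\]
Therefore $P\ge(1-o(1))\,\ell\,P_{\rm ZF}$.

\noindent{\bf Upper bound.} Fix $a\ge1$ and an integer $L\ge4$, and let $t_j=2\pi j/(LN)$ for $0\le j<LN$. Define the convex function
\[
\varpi(z)=-4\log\big(1-(|z|-a)_+^3\big),
\]
equal to $+\infty$ for $|z|\ge a+1$. It satisfies $\|\nabla^2\varpi\|e^{-\varpi}\le C$, with $C$ absolute. Let $y\in\mathbb C^N$ have density proportional to $e^{-\|y\|^2-U(y)}$, where $U(y)=\sum_j\varpi(y(t_j))$. This density is $C^2$ and has compact support. Bernstein's inequality $\|y'\|_\infty\le N\|y\|_\infty$ gives
\[
\sup_t|y(t)|\le\frac{a+1}{1-\pi/L}.
\]

The sample $y(t_j)$ has density proportional to $e^{-|z|^2-\varpi(z)}k(z)$. The function $k$ is log-concave by Pr\'ekopa's theorem and is invariant under rotations, so it is nonincreasing in $|z|$. Hence
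\[
\E\|\nabla^2\varpi(y(t_j))\|\le\frac{Ce^{-a^2}}{1-e^{-a^2}} .
\]
A unit change in a real coordinate $y_e$ moves each sample by $N^{-1/2}$. So $\E\,\partial_e^2U\le2\epsilon$, where $\epsilon=CLe^{-a^2}$. The Cram\'er--Rao inequality gives $\operatorname{Var}y_e\ge1/(2+2\epsilon)$.

Caffarelli's theorem \cite{Caf} states that, for convex $U$, such a law is the image of the Gaussian $h$ under a gradient map $y=\mathsf T(h)$ with $0\preceq\nabla\mathsf T\preceq I$. Integration by parts and the Poincar\'e inequality give
\[
\frac12\ge\E[y_eh_e]=\frac12\E\,\partial_e\mathsf T_e\ge\frac12\E\|\nabla\mathsf T_e\|^2\ge\operatorname{Var}y_e .
\]
Thus $y$ has $E_\omega\le1$ and $c_\omega\ge1-\epsilon$ on \emph{every} subcarrier.

Suppose that $1-\epsilon>\sqrt\delta$. Put $x=\sqrt v\,y$ with $v=\delta\rho/((1-\epsilon)^2-\delta)$. Then every term of \eqref{eq:Dstar} vanishes, so
\[
P_N^\star(\delta)\le\frac{\delta\rho}{(1-\epsilon)^2-\delta}\cdot\frac{(a+1)^2}{(1-\pi/L)^2}\qquad\text{for all }N .
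\]
For fixed $\delta<1$, take $L=4$ and $a$ large. As $\delta\uparrow1$, take $L=\lceil\ell\rceil$ and $a^2=\ell+2\log\ell$. Then $\epsilon=O((1-\delta)/\ell)$, and the bound is $(1+o(1))\,\ell\,P_{\rm ZF}$. \hfill$\square$

\section{Useful technical results}\label{s:tools}
\begin{lemma}\label{lem:tools}
Let $g,\tilde g$ be independent standard Gaussian vectors.
\begin{enumerate}[label=(\alph*)]
\item (Covariance identity; see \cite{Chat}.) If $F_1,F_2$ are Lipschitz and $\E F_1(g)=0$, then
\[
\E[F_1(g)F_2(g)^\top]=\int_0^1\E\big[\nabla F_1(rg+\sqrt{1-r^2}\,\tilde g)\,\nabla F_2(g)^\top\big]dr .
\]
This implies the Poincar\'e inequality $\operatorname{Cov}F_1\preceq\E[\nabla F_1\nabla F_1^\top]$.
\item (Pisier \cite{Pis}.) If $F$ is Lipschitz with values in a finite-dimensional space and $\Psi$ is convex, then
\[
\E\Psi(F(g)-\E F(g))\le\E\Psi\big(\tfrac\pi2\nabla F(g)\tilde g\big).
\]
\item (\cite[Proposition 3.1]{LNP}, after a linear change of variables.) Suppose that a centered random vector $F$ and a random matrix $\mathsf K$ satisfy $\E[F\varphi(F)]=\E[\mathsf K\nabla\varphi(F)]$ for all smooth Lipschitz $\varphi$. Then, for every $\mathsf V\succ0$,
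\[
\cW_2^2(F,\cN(0,\mathsf V))\le\|\mathsf V\|\,\|\mathsf V^{-1}\|^2\,\E\|\mathsf K-\mathsf V\|_F^2 .
\]
\item (Powers--St{\o}rmer \cite{PS}.) If $V_1,V_2\succeq0$, then $\|V_1^{1/2}-V_2^{1/2}\|_F^2\le\|V_1-V_2\|_1$.
\end{enumerate}
\end{lemma}

\end{document}
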